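# Evaluating Entropy for TRNGs: One Quiet Frequency Band Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line entropy estimator must separate the noise of a source from fluctuations that an attacker imposes and knows. Collision counting does this when the source stands still between rare changes. We show that, over a fixed finite alphabet, much less is needed. The distribution may change at every sample, as long as the sequence of distributions has small power $\eta$ in some frequency band of relative width $\gamma\le 1/2$. The position of the band need not be known. For $n$ samples and confidence $1-\epsilon$, let $\rho=\eta+\ln(2/\epsilon)/n<1$ and $K=\sqrt{\log(1/\rho)/\log(1/\gamma)}$. We give a one-pass estimator which is:

(a) **Accurate:** it finds the Shannon entropy, collision entropy and min-entropy per sample, conditioned on the attacker's knowledge, within $O(K^{-2})$, $O(2^{-\Omega(K)})$ and $O(K^{-1})$ respectively. If the attacker reacts to earlier outputs, the constants also depend on $\gamma$.

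(b) **Optimal:** these rates cannot be improved, already for independent bits with an exactly band-limited bias and constant confidence. For such sources, entropy can be estimated consistently if and only if the unused fraction of the spectrum is $n^{-o(1)}$.

(c) **Provably secure:** hashing the same samples with an independent seed extracts all but $O(n/K^2)$ bits of their Shannon entropy.

## 1 Introduction

### 1.1 Estimating Entropy in a Moving Environment

A true random number generator (TRNG) compresses raw samples according to an estimate of their entropy. The entropy that matters is what remains for an attacker who knows, or controls, the environment. It cannot be measured without some assumption, because a fair coin and a replay of the attacker's own coin tosses have the same output distribution.

The usual assumption is that the environment changes rarely or slowly, so that neighbouring samples are repetitions of one experiment. Supply ripple and injected signals [MM09] need not be slow. Filtering and shielding suggest a different guarantee, namely that some frequencies are attenuated.

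> **Problem:** An attacker changes the distribution of a source at every sample and may use 99% of the spectrum to do so. Can the device measure the entropy that is left, and how accurately?

Such an attacker has almost one free real parameter per sample, and no distribution has to occur twice. We show that the entropy can nevertheless be measured, and we determine the best possible accuracy.

### 1.2 Related Works

Our starting point is Skórski's work [Sko16]. For independent samples whose distribution is piecewise constant with $t$ switches, it shows that counting adjacent collisions gives a lower bound on collision entropy. The statistical error is of order $n^{-1/2}+t/n$ for a fixed alphabet and confidence.

Earlier robust designs assume a small family of sources of known entropy [BST03], or monitor independent bits with changing bias [BL05]. Zhou and Bruck [ZB12] extract from processes close to a known model. Probability estimation [ZKB18] handles adaptive sources through constraints on each single trial, whereas our model allows every distribution in a single trial. Yu, Song and Choi [YSC26] recently studied drifting and pulsed sources, evaluating their method on simulated data. We know of no earlier estimator with a proved guarantee for arbitrary band-limited interference.

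Several of our tools come from statistics and harmonic analysis.

- Tian, Kong and Valiant [TKV17] recover a population of coin biases from its moments, given several tosses of each coin. We have one toss per coin.
- Polynomial approximation, with moment matching as its dual, is the standard method for non-smooth functionals [LNS99, JVHW15, WY16].
- Leave-out estimation of quadratic forms appears in [KSS20], and reading a noise level from the floor of a spectrum is an old practice [HS74]. These ideas correspond to degree two in our construction.
- A spectral gap is known to permit the recovery of erased samples [Wol83] and, by Szegő's theorem, linear prediction. The interpolation bound in our Lemma 5 is a dual form of Turán's lemma (see [Naz94]).

### 1.3 Our Contributions

Algorithm 1 uses collision counts to locate a quiet band, and pattern counts to evaluate a polynomial approximation of the entropy.

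**Algorithm 1: Quiet-Band Entropy Estimator**

```
Data: samples x_1,...,x_n, a polynomial P of degree k approximating f
Result: an estimate of the average of f over the source distributions
1 for every candidate band ξ, during a single pass, do
2     Φ(ξ) ← weighted count of collisions at short lags     // Equation (4)
3     F(ξ) ← weighted count of patterns of ≤ k symbols      // Equation (5)
4 ξ' ← a band that minimizes Φ
5 return F(ξ')
```

We prove the following.

(a) *Two-sided convergence bounds* for three entropy notions, for every source with a quiet band (Theorem 1).

(b) *Matching lower bounds* for independent, piecewise band-limited sources. They are tight jointly in the sample size, the number of switches and the width of the band (Theorem 2 and Corollary 1).

(c) *Secure extraction* from the samples used for estimation (Corollary 2). On the sources in (b), the loss has the optimal order.

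### 1.4 Source Model

The samples $X_1,\dots,X_n$ lie in an alphabet $\mathcal X$ of size $q\ge2$. A random variable $E$ holds the attacker's knowledge, including its strategy and coins. Put
$$p_i(x)=\Pr[X_i=x\mid E,X_1,\dots,X_{i-1}].$$
The source is *oblivious* if every $p_i$ depends only on $E$, so that the samples are independent given $E$. A general source is called *adaptive*. For an entropy function $f$ we estimate
$$\overline f=\frac1n\sum_{i=1}^n f(p_i).$$
For an oblivious source, $n\overline f$ is the entropy of the whole sequence given the value of $E$. We write $e(\omega)=\exp(2\pi\sqrt{-1}\,\omega)$ and $\mathbb T=\mathbb R/\mathbb Z$.

▶ **Definition 1** (Quiet band). The sequence $p$ is *$(\gamma,\eta)$-quiet* if some arc $J\subset\mathbb T$ of length $\gamma$ satisfies
$$\sum_{x\in\mathcal X}\int_J\Big|\sum_{i=1}^n p_i(x)e(-i\omega)\Big|^2d\omega\le\eta n .$$

The arc may depend on the run. Only $\gamma$ and $\eta$ are known to the estimator. Quietness is an assumption about the device, and the replay example shows that it cannot be verified from the outputs.

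The main example is a band-limited environment sampled slightly above its Nyquist rate, with $t$ arbitrary switches in addition (Definition 2). This includes the model of [Sko16].

### 1.5 Convergence Bounds

Table 1 gives the exact rates for this example, where $K=\sqrt{\log\frac{n}{t+1}\big/\log\frac1\gamma}$.

| Entropy | Optimal error | For fixed $\gamma$ and $t\le n^{0.99}$ |
|---|---|---|
| Collision | $\exp(-\Theta(K))$ | $\exp(-\Theta(\sqrt{\log n}))$ |
| Shannon | $\Theta(K^{-2})$ | $\Theta(1/\log n)$ |
| Min-entropy | $\Theta(K^{-1})$ | $\Theta(1/\sqrt{\log n})$ |

**Table 1** Worst-case error per sample for independent, piecewise band-limited sources (fixed alphabet, confidence $2/3$, large $K$).

Collision entropy is therefore provably the easiest of the three to measure, which supports the choice made in [Sko16]. All three rates are slow, and no estimator avoids this. If a one-sided bound is enough, Section 4 gives one for oblivious sources at a nearly square-root rate.

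### 1.6 Our Techniques

Consider independent bits whose biases obey a relation $p_i=\sum_{j\ne0}c_jp_{i-j}$. Then $\sum_j c_jX_{i-j}$ acts as a second toss of the $i$-th coin, and its product with $X_i$ has mean $p_i^2$. Collision counting uses the relation $p_i=p_{i-1}$.

A quiet band supplies approximate relations that avoid any $k$ prescribed positions, with coefficients of size $\gamma^{-O(k)}$. We apply them repeatedly, each time avoiding the positions already present in the monomial. This estimates moments of order $k$ at a cost of $\gamma^{-O(k^2)}$, so the band is worth about $K$ repetitions of every sample.

The quadratic exponent is unavoidable. A band-limited pulse of width $w$ can have tails of size $\gamma^{\Omega(w)}$. To see a moment of its amplitude of order $4w$, an observer must use at least $3w$ samples from the tails.

### 1.7 Organization

Section 2 collects definitions and known facts. Section 3 states and proves the main results. Sections 4 and 5 give two applications.

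## 2 Preliminaries

### 2.1 Entropy Notions

Logarithms are binary unless written $\ln$. For a distribution $p$, let $\mathrm{CP}(p)=\sum_xp(x)^2$ and
$$H(p)=-\sum_xp(x)\log p(x),\qquad H_2(p)=-\log\mathrm{CP}(p),\qquad H_\infty(p)=-\log\max_xp(x).$$
Statistical distance is half the $\ell_1$ distance. The positive constants $c,C$ may change from line to line, and depend at most on $q$ unless stated otherwise.

### 2.2 Band-Limited Sequences

For $u\in\ell_1(\mathbb Z)$ let $\hat u(\omega)=\sum_ju_je(-j\omega)$. We write $p(x)$ for the sequence $(p_i(x))_i$, extended by zero outside $1,\dots,n$. Note that $\sum_x\|p(x)\|_2^2\le n$. Let $J_\gamma=\{\omega:|\omega-\frac12|\le\frac\gamma2\}$.

▶ **Definition 2** (Oversampled sources). A bounded sequence $u$ is *$\gamma$-oversampled* if $\kappa*u=0$ for every $\kappa\in\ell_1$ whose transform vanishes outside $J_\gamma$. The class $\mathcal S(n,\gamma,t)$ consists of the independent sources for which $\{1,\dots,n\}$ splits into at most $t+1$ intervals, on each of which every $p(x)$ agrees with a $[0,1]$-valued $\gamma$-oversampled sequence.

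Constants are $\gamma$-oversampled. So are summable sequences whose transform vanishes on $J_\gamma$, and the integer samples of bounded signals of bandwidth less than $(1-\gamma)/2$. Throughout, $\tau=(t+1)/n$.

▶ **Lemma 1.** *For $\gamma\le1/2$, every source in $\mathcal S(n,\gamma,t)$ is $(\gamma/2,\,C\tau/\gamma)$-quiet.*

*Proof.* Fix a smooth $\psi$ with $\mathbf 1_{[-1/4,1/4]}\le\psi\le\mathbf 1_{[-1/2,1/2]}$, and let $\hat\kappa(\omega)=\psi((\omega-\frac12)/\gamma)$ on $[0,1]$. Then $|\kappa_j|\le C\gamma(1+\gamma|j|)^{-3}$, so $\sum|\kappa_j|\le C$ and $\sum|j\kappa_j|\le C/\gamma$.

Counting the two half-lines where $p(x)=0$, we have at most $t+3$ intervals. By Definition 2, $|(\kappa*p(x))_i|$ is at most the sum of $|\kappa_j|$ over those $j$ for which $i$ and $i-j$ lie in different intervals. Each $j$ occurs for at most $(t+2)|j|$ values of $i$. Hence
$$\|\kappa*p(x)\|_2^2\le\|\kappa*p(x)\|_\infty\|\kappa*p(x)\|_1\le C(t+2)/\gamma .$$
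Since $\hat\kappa=1$ on $J_{\gamma/2}$, Parseval's identity finishes the proof. ◀

### 2.3 Randomness Extractors

Encode sample sequences injectively as bit strings of a fixed length. Let $T$ be a uniformly random Toeplitz matrix over $\mathbb F_2$, let $T_\ell$ consist of its first $\ell$ rows, and let $U_\ell$ be uniform on $\ell$ bits.

▶ **Lemma 2** (Leftover hashing [HILL99]). *If a nonnegative measure $\nu$ has total mass $m$ and atoms at most $\alpha2^{-\ell}$, then $\mathbf E_T\|T_\ell(\nu)-mU_\ell\|_1\le\sqrt{\alpha m}$.*

### 2.4 Polynomial Approximation

Let $\mathrm{err}_k(F)$ be the least uniform error in approximating $F$ by a polynomial of degree at most $k$.

▶ **Lemma 3** (Classical facts, see [DL93, BBL02, JVHW15, WY16]).

(a) *On $[0,1]$, $\mathrm{err}_k(a\ln\frac1a)=\Theta(k^{-2})$. On $[-1,1]$, $\mathrm{err}_k(|a|)=\Theta(k^{-1})$.*

(b) *On a cube of fixed dimension, a $1$-Lipschitz function has $\mathrm{err}_k=O(k^{-1})$. On $[-1,1]$, a function with a $1$-Lipschitz derivative has $\mathrm{err}_k=O(k^{-2})$.*

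(c) *If $F$ is continuous on a compact interval, there are probability measures $\mu_0,\mu_1$ on it with equal moments up to order $k$ and $\int F\,d\mu_1-\int F\,d\mu_0=2\,\mathrm{err}_k(F)$.*

On the probability simplex we thus have
$$\mathrm{err}_k(H)\le Ck^{-2},\qquad \mathrm{err}_k(H_2)\le C2^{-ck},\qquad \mathrm{err}_k(H_\infty)\le Ck^{-1}.\tag{1}$$
The first bound follows from (a) and the last from (b). For the middle one, truncate the power series of $-\ln(1-y)$ at $y=1-\mathrm{CP}(p)\le1-1/q$.

Written in $q-1$ coordinates, the best approximating polynomials are bounded by $C$ on $[0,1/q]^{q-1}$. Expanding them in Chebyshev polynomials on that cube shows that their monomial coefficients have absolute sum at most $C^k$.

## 3 Main Results

For $0<\gamma\le\frac12$ and $0<y<1$, put $K(y)=\sqrt{\ln(1/y)/\ln(1/\gamma)}$.

▶ **Theorem 1** (Convergence). *Let $0<\gamma,\epsilon\le\frac12$ and $\eta\ge0$. Suppose that $\rho=\eta+\ln(2/\epsilon)/n<1$, and let $K=K(\rho)$. For each $f\in\{H,H_2,H_\infty\}$, the parameters of Algorithm 1 can be chosen so that its output $\hat f$ satisfies*
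$$\Pr\big[\,p\text{ is }(\gamma,\eta)\text{-quiet and }|\hat f-\overline f|>\delta_f\,\big]\le\epsilon,$$
*where*
$$\delta_H=CK^{-2},\qquad\delta_{H_2}=C2^{-cK},\qquad\delta_{H_\infty}=CK^{-1}.$$
*This holds for all oblivious sources with $c,C$ depending only on $q$, and for all adaptive sources with $c,C$ depending on $q$ and $\gamma$.*

▶ **Theorem 2** (Optimality). *There are absolute constants $\tau_0,c,C>0$ such that the following holds whenever $\tau\le\tau_0$ and $\tau\le\gamma\le\frac12$. Let $K=K(\tau)$.*

(a) *Every estimator of $\overline H$, $\overline{H_2}$ or $\overline{H_\infty}$ has error at least $cK^{-2}$, $2^{-CK}$ or $cK^{-1}$ respectively, with probability at least $2/5$, on some binary source in $\mathcal S(n,\gamma,t)$.*

(b) *Suppose that, on every binary source in $\mathcal S(n,\gamma,t)$, a seeded procedure outputs a string that is $\frac1{10}$-close to a uniform string of the same length, jointly with the seed. Then on one of these sources it outputs at most $n\overline H-cn/K^2$ bits with probability at least $1/2$.*

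▶ **Corollary 1** (Exact rates). *Fix $q$. In the range of Theorem 2, the least errors achievable with confidence $2/3$ on $\mathcal S(n,\gamma,t)$ are $\Theta(K^{-2})$ for $H$, between $2^{-CK}$ and $C2^{-cK}$ for $H_2$, and $\Theta(K^{-1})$ for $H_\infty$. For $t=0$ and any $\gamma=\gamma(n)\le\frac12$, these errors tend to zero if and only if $\gamma=n^{-o(1)}$.*

*Proof.* The lower bounds are Theorem 2(a). The upper bounds are trivial for bounded $K$. For large $K$, apply Lemma 1 and Theorem 1 with width $\gamma/2$. Here $\rho\le C\gamma^{K^2-1}$, so $\ln(1/\rho)/\ln(2/\gamma)\ge K^2/4$. For the last claim, note also that the class grows as $\gamma$ decreases, which covers $\gamma<1/n$. ◀

▶ **Corollary 2** (Provable security). *In either setting of Theorem 1, let $\epsilon'$ be the probability that $p$ is not $(\gamma,\eta)$-quiet. Clip $\hat H$ to $[0,\log q]$, put $\alpha=\epsilon^2/(n\log q)$, and let*
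$$\ell=\max\Big\{0,\ \Big\lfloor n\hat H-n\delta_H-C\sqrt{n\ln(2/\epsilon)}-\log(1/\alpha)\Big\rfloor\Big\}.$$
*If $T$ is independent of $E$ and $X=(X_1,\dots,X_n)$, then $(E,T,\ell,T_\ell X)$ is $(3\epsilon+\epsilon')$-close to $(E,T,\ell,U_\ell)$. Moreover, $\ell\ge n\overline H-O(n/K^2)$ except with probability $\epsilon+\epsilon'$.*

*Proof.* The variable $Z_i=-\log p_i(X_i)$ is nonnegative. Given $E$ and the past, it has mean $H(p_i)$ and second moment at most $C$. Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $\exp(s(H(p_i)-Z_i))$ is at most $\exp(Cs^2)$ for $s\ge0$. The Chernoff argument gives
$$-\log\Pr[X\mid E]=\sum_iZ_i\ge n\overline H-C\sqrt{n\ln(2/\epsilon)}$$
except with probability $\epsilon$. By Theorem 1, outside a set of pairs $(E,X)$ of probability at most $2\epsilon+\epsilon'$, either $\ell=0$ or $\Pr[X\mid E]\le\alpha2^{-\ell}$.

Fix $E$, and apply Lemma 2 to the remaining strings, separately for each $\ell\ge1$. If their masses are $m_\ell$, they contribute at most $\sum_\ell\sqrt{\alpha m_\ell}\le\sqrt{\alpha n\log q}=\epsilon$ to the distance.

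For the length, the last two deductions in $\ell$ are $O(n\sqrt\rho)$, and $\sqrt\rho\le2^{-K^2/2}=O(K^{-2})$. ◀

▶ **Remark** (Efficiency). For fixed $q$ and $\gamma$, Algorithm 1 stores the last $O(k^2)$ symbols and $O(1)$ accumulators, where $k=O(\sqrt{\log n})$. Its read-only tables and its arithmetic operations per sample number $2^{O(k\log k)}=n^{o(1)}$. For a fixed target accuracy, $k$ is constant.

### 3.1 Filters

Let $h=\gamma/10$ and $0<\sigma\le h$. Write $I(\xi,r)$ for the open arc with centre $\xi$ and radius $rh$.

▶ **Lemma 4** (Window). *There is a nonnegative $V(\omega)=\sum_{|j|\le L}v_je(-j\omega)$ with $v_0=1$ and $L=O(h^{-1}\ln(1/\sigma))$, such that $V\le\sigma$ outside $I(0,1)$.*

*Proof.* Let $m=\lceil2/h\rceil$, $r=\lceil\log(1/\sigma)\rceil$ and $U(\omega)=\big(\frac{\sin\pi m\omega}{m\sin\pi\omega}\big)^{2r}$. The Fourier coefficients of $U$ form a probability distribution on at most $2rm$ points. The central one is the largest because $U\ge0$, so $\int U\ge1/(2rm)$. Outside $I(0,1)$ we have $U\le16^{-r}$. There $V=U/\int U$ is at most $2rm16^{-r}\le2^{-r}\le\sigma$. ◀

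Put $N=2L+1$ and note that $|v_j|\le1$. A complex measure $\mu$ on $\mathbb T$ defines a filter supported in $[-L,L]$ by
$$a_j=v_j\int e(j\theta)\,d\mu(\theta),\qquad\text{so that}\qquad \hat a(\omega)=\int V(\omega-\theta)\,d\mu(\theta).\tag{2}$$

Let $b^\xi$ be the filter given by Lebesgue measure on $I(\xi,3)$. The numbers $|b^\xi_j|$ are at most $1$ and do not depend on $\xi$, so we write $\|b\|_2$ for the common norm. The transform of $b^\xi$ takes values in $[0,1]$, is at least $1/2$ on $I(\xi,2)$, and is at most $\sigma$ outside $I(\xi,4)$.

▶ **Lemma 5** (Interpolation avoiding given positions). *Let $S\subset\mathbb Z\setminus\{0\}$ with $|S|\le k$, and let $B=(3/h)^k$. For every $\xi$ there is a filter $a=a^{\xi,S}$ supported in $[-L,L]$ such that*

- *$a_0=1$, and $a_j=0$ for $j\in S$;*
- *$|a_j|\le B$ for all $j$, and $|\hat a|\le B\sigma$ outside $I(\xi,2)$.*

*Proof.* For $j\in S$ put $u_j=\min\{h/k,\,1/(2|j|)\}$. Let $\nu_j$ be the measure on $\{0,u_j\}$ with
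$$\int e(s\theta)\,d\nu_j(\theta)=\frac{e(ju_j)-e(su_j)}{e(ju_j)-1}.$$
This equals $1$ at $s=0$ and $0$ at $s=j$. The total variation norm is
$$\|\nu_j\|=\frac1{|\sin\pi ju_j|}\le\max\Big\{1,\frac{k}{2h|j|}\Big\}.$$
Let $\mu$ be the convolution of all the $\nu_j$ with the point mass at $\xi$. It is supported in $[\xi,\xi+h]$. When $S$ is ordered by absolute value, its $r$-th element has $|j|\ge r/2$. Hence $\|\mu\|\le\prod_{r=1}^k\frac{k}{hr}\le B$. Now apply (2). ◀

▶ **Lemma 6** (Prediction). *For every $\xi$ and integer $s\ge2N$ there is a polynomial $Q(z)=1+\sum_{j\ge N}c_jz^j$ such that $|Q(e(-\omega))|\le2^{-s}$ outside $I(\xi,4)$ and $|Q(e(-\omega))|\le C_\gamma^s$ everywhere. Here $C_\gamma$ depends only on $\gamma$.*

*Proof.* The compact set $\{e(-\omega):\omega\notin I(\xi,4)\}$ avoids $0$ and has connected complement. Runge's theorem, applied to $1/z$, gives a polynomial $U$ with $U(0)=0$ and $|1-U|\le1/32$ on this set. Rotations of one such polynomial serve for all $\xi$. Put
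$$Q=\sum_{l<N}\binom slU^l(1-U)^{s-l}.$$
By the binomial theorem, $1-Q$ is divisible by $U^N$ and hence by $z^N$. Outside the arc, $|Q|\le2^s\,2^{s/2}\,32^{-s/2}=2^{-s}$. Everywhere, $|Q|\le(|U|+|1-U|)^s$. ◀

### 3.2 Proof of Theorem 1

**Parameters.** Fix an integer $k\ge2$ and put $\sigma=\gamma^{Ak^2}$. Then $\ln(NB)=O(k\ln(1/\gamma)+\ln A)$. Given a large constant $C_0=C_0(q)$, we can therefore fix $A=A(q)\ge3$ so that
$$(C_0kNB)^{k+2}\le\sigma^{-1/6}\quad\text{for all }k\ge2,\ \gamma\le\tfrac12.\tag{3}$$
Assume for now that $\rho\le\sigma^{A'}$. For oblivious sources $A'=3$. For adaptive sources $A'=A'(q,\gamma)\ge3$ is chosen in Step 1.

Let $\Xi$ consist of $\lceil1/h\rceil$ equally spaced points of $\mathbb T$. If $p$ is quiet, its quiet arc contains $I(\xi^*,4)$ for some $\xi^*\in\Xi$.

**The estimator.** Let $Y_i(x)=\mathbf 1\{X_i=x\}$, extended by zero outside $1,\dots,n$. A *pattern* is a pair $(\mathbf j,\mathbf x)$, where $\mathbf j$ lists $d$ distinct integers from $[-L,L]$, $\mathbf x\in\mathcal X^d$ and $1\le d\le k$. Put
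$$M_Y(\mathbf j,\mathbf x)=\frac1n\sum_{i\in\mathbb Z}\prod_{s=1}^dY_{i-j_s}(x_s),$$
and define $M_p$ in the same way from $p$. With $R_l=\frac1n\#\{i:X_i=X_{i+l}\}$, the score of a band is the real number
$$\Phi(\xi)=\sum_{j\ne l}b^\xi_j\,\overline{b^\xi_l}\,R_{|j-l|}.\tag{4}$$

Let $P(p)=c_\emptyset+\sum_{\mathbf x}c_{\mathbf x}\prod_sp(x_s)$ be a best approximation of $f$ of degree at most $k$, written as in Section 2.4. Define
$$\mathrm{wt}_\xi(j_1,\dots,j_d)=\prod_{s=2}^d\Big(-a^{\xi,\{j_2,\dots,j_{s-1}\}}_{j_s}\Big),$$
$$\hat m_\xi(\mathbf x)=\sum_{\mathbf j:\,j_1=0}\mathrm{wt}_\xi(\mathbf j)M_Y(\mathbf j,\mathbf x),\qquad F(\xi)=c_\emptyset+\mathrm{Re}\sum_{\mathbf x}c_{\mathbf x}\hat m_\xi(\mathbf x).\tag{5}$$
Both (4) and (5) are computed by summing a fixed function over a sliding window of $N$ symbols.

**Step 1: pattern counts are accurate.** We claim that, outside an event of probability $\epsilon$, quietness implies
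$$|M_Y(\mathbf j,\mathbf x)-M_p(\mathbf j,\mathbf x)|\le\sigma\quad\text{for every pattern}.\tag{6}$$

Let $\mathcal F_i$ be generated by $E,X_1,\dots,X_i$, and by $E$ alone for $i\le0$. For each $\xi\in\Xi$ we construct $\mathcal F_{i-N}$-measurable forecasts $\tilde p^{\,\xi}_i(x)\in[0,1]$, equal to zero outside $1,\dots,n$, such that quietness implies
$$\frac1n\sum_i|p_i(x)-\tilde p^{\,\xi^*}_i(x)|\le\frac{\sigma}{2k^2}\quad\text{for all }x.\tag{7}$$

For an oblivious source take $\tilde p^{\,\xi}=p$. For an adaptive source use Lemma 6 with $s=\max\{2N,\lceil\log(4k^2/\sigma)\rceil\}$. For $1\le i\le n$, let $\tilde p^{\,\xi}_i(x)$ be the point of $[0,1]$ nearest to $-\sum_{j\ge N}c_jp_{i-j}(x)$. By Cauchy–Schwarz and Parseval, the left side of (7) is at most $2^{-s}+C_\gamma^s\sqrt\eta$. Since $s=O_\gamma(\ln(1/\sigma))$ and $\eta\le\sigma^{A'}$, a large enough $A'$ gives (7).

Fix a pattern, ordered so that the times $i_s=i-j_s$ increase with $s$. Omitting the symbols $x_s$ from the notation, we have
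$$n(M_Y-M_p)=\sum_{s=1}^d\sum_i\Big(\prod_{l<s}Y_{i_l}\Big)(Y_{i_s}-p_{i_s})\Big(\prod_{l>s}p_{i_l}\Big).$$
Replace $p$ by $\tilde p^{\,\xi}$ in the last product. For $\xi=\xi^*$, this changes the total by at most $n\sigma/2$, by (7).

Since $i_l-N<i_s$, both products are now $\mathcal F_{i_s-1}$-measurable. So for each fixed $\xi$ and $s$, the inner sum is a sum of $n$ martingale differences bounded by $1$. By Azuma's inequality, its absolute value exceeds $n\sigma/(2k)$ with probability at most $2\exp(-n\sigma^2/(8k^2))$. This is at most $\epsilon\sigma$, by (3) and $n\ge\sigma^{-3}\ln(2/\epsilon)$.

There are at most $|\Xi|k^2(qN)^k\le1/\sigma$ choices of $\xi$, $s$ and the pattern. A union bound proves the claim. From now on we assume that $p$ is quiet and that (6) holds. The rest of the argument is deterministic.

**Step 2: the selected band is quiet.** Let $\mathcal E(\xi)=\frac1n\sum_x\|b^\xi*p(x)\|_2^2$. Expand the square. The diagonal terms sum to $\|b\|_2^2\,\overline{\mathrm{CP}}$. The other terms are values of $M_p$, and $\sum_xM_Y((j,l),(x,x))=R_{|j-l|}$. Thus (6) gives
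$$\big|\mathcal E(\xi)-\|b\|_2^2\,\overline{\mathrm{CP}}-\Phi(\xi)\big|\le qN^2\sigma.\tag{8}$$
The unknown diagonal term is the same for every $\xi$, and $\mathcal E(\xi^*)\le\eta+\sigma^2$. So the minimizer $\xi'$ of $\Phi$ has $\mathcal E(\xi')\le3qN^2\sigma$. It follows that
$$\sum_x\int_{I(\xi',2)}\big|\widehat{p(x)}\big|^2\le12qN^2\sigma n .$$
The transform of $a^{\xi',S}$ is at most $NB$ in absolute value on this arc, and at most $B\sigma$ elsewhere. By Parseval and Cauchy–Schwarz, for all $x$ and $|S|\le k$,
$$\frac1n\sum_{i=1}^n\big|(a^{\xi',S}*p(x))_i\big|\le4qN^2B\sqrt\sigma.\tag{9}$$

**Step 3: patterns give moments.** By Lemma 5,
$$p_i(x)=(a^{\xi',S}*p(x))_i-\sum_{j\notin S\cup\{0\}}a^{\xi',S}_j\,p_{i-j}(x).\tag{10}$$
Fix $\mathbf x\in\mathcal X^d$ with $1\le d\le k$. For $1\le s\le d$ let
$$\Sigma_s=\frac1n\sum_{i=1}^n\ \sum_{j_1=0,\,j_2,\dots,j_s}\mathrm{wt}_{\xi'}(j_1,\dots,j_s)\prod_{l\le s}p_{i-j_l}(x_l)\prod_{l>s}p_i(x_l),$$
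where the $j_l$ are distinct elements of $[-L,L]$. Then $\Sigma_1=\frac1n\sum_i\prod_lp_i(x_l)$ is the moment we want.

To pass from $\Sigma_{s-1}$ to $\Sigma_s$, substitute (10) for $p_i(x_s)$ with $S=\{j_2,\dots,j_{s-1}\}$ and drop the convolution term. The weights have absolute sum at most $(NB)^k$, and the other factors lie in $[0,1]$. By (9),
$$|\Sigma_s-\Sigma_{s-1}|\le(NB)^k\cdot4qN^2B\sqrt\sigma .$$
By (6), $|\hat m_{\xi'}(\mathbf x)-\Sigma_d|\le(NB)^k\sigma$. Adding these bounds and using (3), we get
$$|\hat m_{\xi'}(\mathbf x)-\Sigma_1|\le5qk(NB)^{k+2}\sqrt\sigma\le\sigma^{1/3}.$$

**Step 4: moments give entropy.** The coefficients of $P$ have absolute sum at most $C^k\le\sigma^{-1/6}$. Therefore
$$|F(\xi')-\overline f|\le\mathrm{err}_k(f)+\sigma^{1/6}\le\mathrm{err}_k(f)+2^{-k}.$$
Take $k=\lfloor K/\sqrt{AA'}\rfloor$, so that $\rho=\gamma^{K^2}\le\sigma^{A'}$, and apply (1). If this $k$ is less than $2$, then $K$ is bounded, and the output $0$ meets the stated bounds once $C$ is large enough. ◀

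### 3.3 Proof of Theorem 2

Here the alphabet is $\{0,1\}$ and $p_i$ denotes the probability of $1$. We construct two random choices of an independent source. They produce exactly the same output distribution but have different entropies.

▶ **Lemma 7** (A band-limited pulse). *There is an absolute constant $w_0$ with the following property. For every integer $w\ge w_0$ and $\gamma\le\frac12$ there are real sequences $g,G\in\ell_1$ such that*

- *$0\le g\le1$, $g=0$ outside $[0,3w)$, and $g=1$ on $[w,2w)$;*
- *$\hat G=0$ on $J_\gamma$, and $\|G-g\|_1\le\gamma^{w/20}$.*

*Proof.* Let $\beta$ be the $\mathrm{Binomial}(w,\frac12)$ mass function and $g=\mathbf 1_{[0,2w)}*\beta$. Let $\hat\kappa$ be the symmetric trapezoid that equals $1$ on $J_\gamma$, vanishes outside $J_{3\gamma/2}$ and has slopes $\pm4/\gamma$. Put $G=g-\kappa*g$. Only the last inequality needs proof.

On $J_{3\gamma/2}$ we have $|1+e(-\omega)|/2\le\sin(3\pi\gamma/4)\le\gamma^{1/10}$. Indeed, the ratio of the last two expressions increases on $(0,\frac12]$ and is below $1$ at $\frac12$. So $\hat\kappa\hat\beta$ and its derivative are bounded by $Cw\gamma^{w/10-1}$. Cauchy–Schwarz and Parseval give $\|u\|_1\le C(\|\hat u\|_\infty+\|\hat u'\|_\infty)$, and hence
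$$\|\kappa*g\|_1\le2w\|\kappa*\beta\|_1\le Cw^2\gamma^{w/10-1}\le\gamma^{w/20}.\qquad◀$$

**Parameters.** Put
$$w=\max\{w_0,\lceil3K\rceil\},\qquad W=3w,\qquad D=4W,\qquad\lambda=\gamma^{w/20}.$$
Then $K\ge1$, $w=\Theta(K)$, $\lambda\le2^{-w/20}$ and $\lambda^W\le\tau$. We take $w_0$ large enough for the estimates below, and then $\tau_0$ small enough.

Split $\{1,\dots,n\}$ into $\lfloor t/2\rfloor+1$ nearly equal *segments*. Each has length at most $3/\tau$. On a segment, indexed as $0,\dots,n'-1$, put
$$p_i=p_*+\frac14\sum_{0\le m<\lfloor n'/W\rfloor}a_mG_{i-mW}.\tag{11}$$
For $f=H$ we take $p_*=\lambda$ and $a_m\in[0,1]$. Otherwise we take $p_*=\frac12$ and $a_m\in[-1,1]$.

Formula (11) defines a $\gamma$-oversampled sequence on all of $\mathbb Z$. Its values lie in $[\lambda/2,1/2]$ in the first case and in $[1/5,4/5]$ in the second. On *block* $m$, meaning $mW\le i<(m+1)W$, it is within $\lambda/4$ of $p_*+a_mg_{i-mW}/4$.

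The amplitudes $a_m$ are independent. Under hypothesis $r\in\{0,1\}$ they have law $\mu_r$, where $\mu_0$ and $\mu_1$ have equal moments of all orders below $D$.

**Step 1: the entropies differ.** We choose $\mu_0,\mu_1$ so that on every block the mean of $\sum_if(p_i)$ is larger under hypothesis $1$ by at least $W\Gamma$. Here $\Gamma$ is $cw^{-2}$ for $H$, $cw^{-1}$ for $H_\infty$, and $2^{-Cw}$ for $H_2$. In this step we measure entropy in nats.

*Shannon entropy.* Let $\varphi(a)=a\ln\frac1a$. For $0\le u\le\frac14$, the function $H(ua)-u\varphi(a)$ is the sum of a linear function of $a$ and $\varphi(1-ua)$. It is therefore within $4^{-D}$ of a polynomial of degree below $D$. Take $\mu_0,\mu_1$ from Lemma 3(c) for $\varphi$. A change of $O(\lambda)$ in the bias changes $H$ by $O(\lambda\ln\frac1\lambda)$. So the difference on a block is at least
$$cwD^{-2}-CW\big(4^{-D}+\lambda\ln\tfrac1\lambda\big)\ge W\Gamma.$$

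*Min-entropy.* We have $H_\infty(\frac12+ua)=\ln2-2u|a|-\psi(2ua)$, where $\psi(y)=\ln(1+|y|)-|y|$ has a $1$-Lipschitz derivative. Take $\mu_0,\mu_1$ from Lemma 3(c) for $-|a|$. By Lemma 3(a) and (b), the difference is at least
$$cwD^{-1}-CW(D^{-2}+\lambda)\ge W\Gamma.$$

*Collision entropy.* Here $H_2(p_i)=\ln2-\ln(1+(2p_i-1)^2)$. Let $a=\cos\theta$, where $\theta\in[0,\pi]$ has density $(1-\cos D\theta)/\pi$ under $\mu_0$ and $(1+\cos D\theta)/\pi$ under $\mu_1$. The moments of order below $D$ agree.

Change the laws of the amplitudes one at a time. With all amplitudes other than $a_m$ fixed, $2p_i-1=y+u\cos\theta$, where $y$ is real and $u=G_{i-mW}/2$. If $u=0$, nothing changes. Otherwise define $\zeta$ by
$$z=\frac{\sqrt{-1}-y}{u}=\frac{\zeta+\zeta^{-1}}2,\qquad|\zeta|<1.$$
Factoring $z-\cos\theta$ gives
$$-\ln\big(1+(y+u\cos\theta)^2\big)=-2\ln|u(z-\cos\theta)|=\text{const}+4\sum_{l\ge1}\frac{\mathrm{Re}\,\zeta^l}{l}\cos l\theta .$$
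So the mean of $H_2(p_i)$ increases by $\frac4D\mathrm{Re}\,\zeta^D$. The definition of $\zeta$ also gives
$$2|z|-1\le|\zeta|^{-1}\le2|z|+1,\qquad|\cot\arg\zeta|\le|y|.$$

If $i$ lies in block $m$, then $|y|\le\lambda\le1/D$. As $4$ divides $D$, it follows that $\mathrm{Re}\,\zeta^D\ge|\zeta|^D/2$. At the $w$ middle positions of the block, $u\ge0.49$ and $|\zeta|\ge1/6$. For the pulses of the other blocks we use $|\zeta|\le|u|$, so together they change the mean by at most $\frac4D\lambda^D$. The difference on a block is at least
$$\tfrac{2w}D\,6^{-D}-\tfrac{4W}D\,\lambda^D\ge W\Gamma.$$

**Step 2: the outputs are close.** Fix all amplitudes of a segment except $a=a_m$. The output law is
$$\bigotimes_i\Big(\pi_i+\tfrac a4G_{i-mW}\,(-1,1)\Big)=\sum_la^l\Lambda_l,$$
where $\pi_i$ is the law of the $i$-th bit at $a=0$ and the $\Lambda_l$ are signed measures. Expanding the product,
$$\sum_l\|\Lambda_l\|_1\lambda^{-l}\le\prod_{i\in\mathbb Z}\Big(1+\frac{|G_i|}{2\lambda}\Big)\le2\lambda^{-W}.$$
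Indeed, each of the $W$ factors with $0\le i<W$ is at most $1/\lambda$, and the others have product at most $\exp(1/2)$.

The terms with $l<D$ have equal means under $\mu_0$ and $\mu_1$. Changing the law of $a$ thus moves the output law, in statistical distance, by at most
$$\sum_{l\ge D}\|\Lambda_l\|_1\le2\lambda^{D-W}\le2\tau^3 .$$
There are at most $3/\tau$ amplitudes in a segment. Its output laws $Q_0,Q_1$ under the two hypotheses are therefore at distance $\chi\le6\tau^2$.

**Step 3: making the outputs identical.** Under hypothesis $r$, declare each segment *exceptional* independently with probability $\chi/(1+\chi)$. On an exceptional segment, draw a bit string from $(Q_{1-r}-Q_r)_+/\chi$ and use its bits as the biases in place of (11). The segment now has output law $\max(Q_0,Q_1)/(1+\chi)$ under both hypotheses. Segments are independent, so the whole output has the same law under both.

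The expected number of positions in exceptional segments is at most $6\tau^2n=6\tau(t+1)$. By Markov's inequality, there are at most $t/2$ of them except with probability $12\tau$. Treating each as its own interval, we then have at most $t+1$ intervals, and the source is in $\mathcal S(n,\gamma,t)$. In that case the exceptional segments change $\overline f$ by at most $\tau$.

Let $m_r$ be the mean of $\overline f$ under hypothesis $r$ before this modification. At most a fraction $W\tau$ of the positions lie outside blocks, so $m_1-m_0\ge\Gamma-2W\tau$. On the range of (11), $f$ is $O(\ln\frac1\lambda)$-Lipschitz, and $\|G\|_1\le W$. By the Efron–Stein inequality, the variance of $\overline f$ before the modification is $O(W\ln^2(1/\lambda)/n)$.

We have $n\ge1/\tau$, $w=O(\sqrt{\ln(1/\tau)})$ and $\ln(1/\lambda)=O(\ln^{3/2}(1/\tau))$. So $W\tau$ and the standard deviation are $O(\tau^{1/3})$, while $\Gamma\ge\exp(-O(\sqrt{\ln(1/\tau)}))$. For small $\tau_0$ we conclude that $m_1-m_0\ge\Gamma/2$ and that, under hypothesis $r$,
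$$\Pr\big[\text{the source is in }\mathcal S(n,\gamma,t)\text{ and }|\overline f-m_r|\le\Gamma/8\big]\ge0.95.\tag{12}$$

**Step 4: conclusion.** An estimate has the same law under both hypotheses. For one value of $r$, it is at least $\Gamma/4$ away from $m_r$ with probability at least $1/2$. By (12) and averaging, some source in the class gives error at least $\Gamma/8$ with probability at least $0.45$. Since $w=\Theta(K)$, this proves (a).

For (b), take $f=H$ and fix a source in the class. By Chebyshev's inequality, some set of at most $2^{n\overline H+C\sqrt n}$ inputs has probability at least $0.99$. For each seed, the image of this set contains less than a $0.01$ fraction of the strings of any length above $n\overline H+C\sqrt n+7$. Testing for membership in the image shows that the output length exceeds this value with probability at most $0.12$.

By (12), the length is at most $n(m_0+\Gamma/8)+O(\sqrt n)$ with probability at least $0.83$ under hypothesis $0$. The same then holds under hypothesis $1$. Using (12) again, some source in the class loses $n\Gamma/4-O(\sqrt n)$ bits with probability at least $0.78$. Since $K^2\le\log n$ and $n\ge1/\tau_0$, this loss is at least $cn/K^2$. ◀

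## 4 Application to Fast On-line Estimation

The estimator of [Sko16] certifies the quantity $-\log\overline{\mathrm{CP}}$, which is at most $\overline{H_2}$ by Jensen's inequality. For a fixed alphabet, this guarantee extends to all quiet oblivious sources at the price of logarithmic factors. Only collision counts are needed.

▶ **Proposition 1.** *Fix $q$ and $\gamma\le\frac12$, let $n\ge10/\gamma$, and compute (4) with $\sigma=1/n$. For every $(\gamma,\eta)$-quiet oblivious source, with probability at least $1-\epsilon$,*
$$\Big|\overline{\mathrm{CP}}+\frac{\min_{\xi\in\Xi}\Phi(\xi)}{\|b\|_2^2}\Big|=O\Big(\eta+\log^2n\,\sqrt{\frac{\log(n/\epsilon)}n}\Big).$$

*Proof.* Here $N=O(\log n)$. The martingale argument of Section 3.2, with $k=2$ and $\tilde p=p$, bounds all pattern errors by $\alpha=O(\sqrt{\log(n/\epsilon)/n})$. Then (8) holds with right side $qN^2\alpha$. Finally, $0\le\min_\xi\mathcal E(\xi)\le\eta+n^{-2}$ and $\|b\|_2^2\ge h$. ◀

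By Lemma 1, the error on $\mathcal S(n,\gamma,t)$ is $\tilde O(n^{-1/2})$ for $t=O(\sqrt n)$, even though the distribution may now move at every step between the switches.

## 5 Application to Mixed Sources

Suppose that $p_i(x)=\sum_{l=1}^mc_l(x)e(i\omega_l)$ with $\sum_l|c_l(x)|\le M$, where the frequencies $\omega_l$ are unknown. This describes a bias driven by several tones. With $M=m$, it also covers the round-robin interleaving of at most $m$ independent i.i.d. sources, which [Sko16] handles when the period is known.

Some arc of length $1/(2m)$ is at distance at least $1/(4m)$ from every $\omega_l$. Summing geometric series gives $|\widehat{p(x)}|\le2mM$ on this arc. The source is therefore $\big(\frac1{2m},\frac{2qmM^2}n\big)$-quiet. Theorem 1 and Corollary 2 apply, as does Proposition 1 in the oblivious case, with no knowledge of the frequencies or the period.

## 6 Conclusion

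Over a fixed alphabet, one quiet band at an unknown position makes the entropy left to an attacker measurable and extractable. For independent, piecewise band-limited sources we have determined the optimal accuracy for each of the three usual entropy notions.

We have not optimized the constants. For adaptive sources our rates are optimal for each fixed $\gamma$, but their dependence on $\gamma$ as the band shrinks remains open.
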